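\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Wealth}{Wealth}
\DeclareMathOperator{\artanh}{artanh}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\KL}[2]{\operatorname{D}\left({#1}\middle\|{#2}\right)}
\newcommand{\norm}[1]{\left\|{#1}\right\|}

\title{Coin Betting and Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Orabona and P\'al turned coin betting, and the Krichevsky-Trofimov bettor in
particular, into parameter-free algorithms for online linear optimization over
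Hilbert spaces and for learning with expert advice. Most of their analysis is
spent on finding the worst direction of a reward vector and on estimating a
potential made of gamma functions.

We prove their regret bounds without either step. We join the partial sums of
the rewards by line segments and apply Jensen's inequality along each segment.
This bounds the logarithm of the Krichevsky-Trofimov wealth by a telescoping
sum, in every dimension and for every time shift at once. The reduction to
Hilbert spaces for general potentials follows from one chord inequality. The
proofs use only one-variable calculus, concern the original algorithms, and
give smaller constants.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Online Linear Optimization (OLO) is a repeated game on a convex set $K$. At
time $t$ the learner commits to $w_t \in K$, a vector $g_t$ is revealed, and the
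learner earns $\langle g_t, w_t \rangle$. Its performance against a competitor
$u \in K$ is measured by
\[
\Regret_T(u) = \sum_{t=1}^T \langle g_t, u - w_t \rangle \; .
\]
Two cases concern us. In the first, $K$ is a real Hilbert space $\Hs$ and
$\norm{g_t} \le 1$. In the second, Learning with Expert Advice (LEA), $K$ is
the probability simplex $\Delta_N$ and $g_t \in [0,1]^N$.

The main result of \citet{OP16} is that coin betting solves both cases with no
learning rate to tune. It consists of two reductions, valid for general betting
potentials (their Theorems 3 and 4), and two explicit regret bounds for the
Krichevsky-Trofimov (KT) bettor (their Corollaries 5 and 6). The explicit
bounds take most of the work. The KT potential is a ratio of gamma functions,
which must first be shown to fit the Hilbert space reduction and then be
compared with an elementary function; see Table~\ref{table:proofs}.

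Several later works revisit these results. \citet{RBK22} and the textbook of
\citet[Chapter 13]{Orabona-book} also bound the KT wealth through the gamma
function. \citet{HEK18} obtain a variant of the LEA algorithm from exponential
weights. \citet{Orabona26} identifies the shifted KT potential with a mixture
under a beta prior, and carries the idea over to Squint. The black-box
reductions of \citet{CO18} handle Banach spaces, but produce different
algorithms. \citet{GKO26} recover the KT algorithm as
Follow-the-Regularized-Leader on a lifted cone, in a framework that also covers
constrained domains.

\begin{table}[t]
\centering
\small
\begin{tabular}{p{0.25\linewidth} p{0.38\linewidth} p{0.27\linewidth}}
\toprule
Step & \citet{OP16} & This paper \\
\midrule
General potentials in $\Hs$ & Lemma on extremal directions & One chord inequality \\
KT potential is excellent & Log-convexity of $\Gamma$, polygamma series & Not needed \\
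Explicit KT wealth bound & Stirling-type inequality for $\Gamma$ & Concavity of $\ln$ \\
Time shift & Two bounds on the digamma function & No extra step \\
Explicit regret bound & Bounds on the Lambert function & $z e^z \ge e^z - 1$ \\
\bottomrule
\end{tabular}
\caption{Ingredients of the two analyses.}
\label{table:proofs}
\end{table}

\textbf{Contributions.} We prove all four statements of \cite{OP16} from
scratch. The main new step is a direct proof of the KT wealth bound
(Lemma~\ref{lemma:path} and Theorem~\ref{theorem:wealth}). It needs no gamma
function, prior, regularizer, or worst-case direction, and the vector case
costs nothing more than the scalar one. It lowers the constant $24$ in the OLO
bound to $4$, and the additive constant $3$ in the LEA bound to less than
$1.25$. We also shorten the general Hilbert space reduction. The general LEA
reduction was already short, and there we follow the original argument.

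\section{Preliminaries}
\label{section:preliminaries}

We write $\KL{u}{\pi} = \sum_i u_i \ln(u_i/\pi_i)$ for the Kullback-Leibler
divergence and $[x]_+ = \max\{x,0\}$. The conjugate of a function $F$ on an
interval $I$ is $F^*(y) = \sup_{x \in I} (xy - F(x))$. For $s > 0$ and
$0 \le x \le s$, with $0 \ln 0 = 0$, let
\[
\Phi(s,x)
= \frac{s+x}{2} \ln\left(1 + \frac{x}{s}\right)
+ \frac{s-x}{2} \ln\left(1 - \frac{x}{s}\right)
= \int_0^x \artanh \frac{y}{s} \, dy \; .
\]
This is $s$ times the divergence between Bernoulli distributions with
parameters $\frac12 + \frac{x}{2s}$ and $\frac12$. The two expressions agree
because they vanish at $x=0$ and have the same derivative in $x$. On $[0,1)$
the function $\artanh$ is increasing and $\artanh y \ge y$. Hence
\begin{equation}
\label{equation:phi}
\Phi(s,x) \ge \frac{x^2}{2s} \; , \qquad \text{and} \qquad
\Phi(s,x) \le \Phi(1,1) = \ln 2 \quad \text{if } x \le 1 \le s \; .
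\end{equation}

\textbf{Coin Betting.} Given an endowment $\epsilon > 0$ and an algorithm for
OLO over $\Hs$, put
\[
S_t = \sum_{j=1}^t g_j \qquad \text{and} \qquad
\Wealth_t = \epsilon + \sum_{j=1}^t \langle g_j, w_j \rangle \; .
\]
When $\Hs = \R$, one reads $g_t \in [-1,1]$ as the outcome of a coin and $w_t$
as a signed stake. Large wealth implies small regret~\cite{MO14}, since by the
Cauchy-Schwarz inequality
\begin{equation}
\label{equation:regret}
\Regret_T(u) \le \norm{u} \norm{S_T} - \Wealth_T + \epsilon \; .
\end{equation}

\section{Warm-Up: Betting in Continuous Time}
\label{section:warm-up}

Imagine that the outcomes arrive continuously, with running total $r(s)$ at
time $s$. The current outcome is then $r'(s) \in [-1,1]$, and the KT rule
stakes the fraction $r(s)/s$. The next lemma bounds the continuous analogue of
the logarithm of the wealth in terms of the endpoints of the path alone.

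\begin{lemma}[Betting Along a Path]
\label{lemma:path}
Let $r:[a,b] \to \R$ be $1$-Lipschitz, with $0 \le r(s) < s$ for all $s$. Then
\[
\int_a^b \ln\left(1 + \frac{r(s) \, r'(s)}{s}\right) ds
\ge \Phi(b, r(b)) - \Phi(a, r(a)) \; .
\]
\end{lemma}
\begin{proof}
Let $\beta(s) = r(s)/s$. Almost everywhere $|r'| \le 1$, so the concavity of
$\ln$ gives
\[
\ln(1 + \beta r')
\ge \frac{1+r'}{2} \ln(1+\beta) + \frac{1-r'}{2} \ln(1-\beta)
= \frac{d}{ds} \Phi(s, r(s)) \; .
\]
The equality holds because differentiating the two logarithms in $\Phi$
contributes $s\beta'/2$ and $-s\beta'/2$, which cancel. The function
$\Phi(s,r(s))$ is Lipschitz on $[a,b]$, so we may integrate.
\end{proof}

In Section~\ref{section:kt}, $r(s)$ will be the norm of a vector moving from
$S_{t-1}$ to $S_t$. Such a norm is $1$-Lipschitz in any dimension. Before that,
we state the two general reductions.

\section{From Potentials to OLO over Hilbert Space}
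\label{section:olo}

We recall the class of potentials introduced in \cite{OP16}.

\begin{definition}[Coin Betting Potential]
\label{definition:potential}
Functions $F_t:(-a_t,a_t) \to (0,\infty)$, $t \ge 0$, with $a_t > t$, are
\textbf{coin betting potentials} for the endowment $\epsilon$ if:
\begin{enumerate}[(a)]
\item $F_0(0) = \epsilon$.
\item Each $F_t$ is even, has a convex logarithm, and increases strictly to
$+\infty$ on $[0,a_t)$.
\item Whenever $t \ge 1$, $|x| \le t-1$ and $|g| \le 1$,
\[
F_t(x+g) \le (1 + g \beta_t(x)) F_{t-1}(x) \; , \qquad \text{where} \quad
\beta_t(x) = \tfrac{F_t(x+1) - F_t(x-1)}{F_t(x+1) + F_t(x-1)} \in (-1,1) \; .
\]
\end{enumerate}
They are \textbf{excellent} if, in addition:
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item Each $F_t$ is twice differentiable, with $x F_t''(x) \ge F_t'(x)$ on
$[0,a_t)$.
\end{enumerate}
\end{definition}

Let $v_t = S_{t-1}/\norm{S_{t-1}}$, with $v_t = 0$ if $S_{t-1} = 0$. The OLO
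algorithm associated with the potentials plays
\begin{equation}
\label{equation:olo}
w_t = \beta_t(\norm{S_{t-1}}) \Wealth_{t-1} \, v_t \; .
\end{equation}

\begin{theorem}[{Regret in Hilbert Spaces; \cite[Theorem 3]{OP16}}]
\label{theorem:olo}
For excellent coin betting potentials and rewards with $\norm{g_t} \le 1$, the
algorithm \eqref{equation:olo} satisfies
\[
\forall T \ge 0 \quad \forall u \in \Hs \qquad \qquad
\Regret_T(u) \le F_T^*(\norm{u}) + \epsilon \; .
\]
\end{theorem}

The proof is in Appendix~\ref{section:proof-olo}. Condition (d) says that
$F_t(x)$ is convex in $x^2$, a form of potential already considered by
\citet{MO14}. We bound this convex function by its chord between the squares
of $\norm{S_{t-1}} \pm 1$, which deals with the length and the direction of
$g_t$ together.

\section{From Wealth to Learning with Expert Advice}
\label{section:lea}

The reduction of \cite{OP16} takes a prior $\pi \in \Delta_N$ and a scalar
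bettor $A$ with endowment $1$, and runs one copy of $A$ per expert. Let
$w_{t,i}$ be the stake of copy $i$ at time $t$. The learner plays
\begin{equation}
\label{equation:lea}
p_{t,i} = \frac{\pi_i [w_{t,i}]_+}{Z_t} \; , \qquad \text{where} \quad
Z_t = \sum_{j=1}^N \pi_j [w_{t,j}]_+ \; ,
\end{equation}
or $p_t = \pi$ if $Z_t = 0$. With
$\rho_{t,i} = g_{t,i} - \langle g_t, p_t \rangle \in [-1,1]$, copy $i$ is then
shown the outcome
\begin{equation}
\label{equation:feedback}
\widetilde g_{t,i} = \rho_{t,i} \quad \text{if } w_{t,i} > 0 \; , \qquad \qquad
\widetilde g_{t,i} = [\rho_{t,i}]_+ \quad \text{if } w_{t,i} \le 0 \; .
\end{equation}

\begin{theorem}[{Regret for Experts; \cite[Theorem 4]{OP16}}]
\label{theorem:lea}
Let $\{F_t\}$ be coin betting potentials for the endowment $1$, and let $A$
stake $w_t = \beta_t(S_{t-1}) \Wealth_{t-1}$. Let $f_T^{-1}$ be the inverse of
$f_T = \ln F_T$ on $[0,a_T)$. Then the algorithm
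\eqref{equation:lea}--\eqref{equation:feedback} satisfies
\[
\forall T \ge 0 \quad \forall u \in \Delta_N \qquad \qquad
\Regret_T(u) \le f_T^{-1}\left(\KL{u}{\pi}\right) \; .
\]
\end{theorem}

The proof is in Appendix~\ref{section:proof-lea}. If $\KL{u}{\pi} = \infty$, we
read the right-hand side as $a_T > T$ and the bound is trivial. From now on we
therefore take the divergence to be finite.

\section{The Krichevsky-Trofimov Bettor for OLO and LEA}
\label{section:kt}

The KT bettor~\cite{KT81}, in the vector form and with the shift
$\delta \ge 0$ of \cite{OP16}, plays
\begin{equation}
\label{equation:kt}
w_t = \frac{S_{t-1}}{t+\delta} \Wealth_{t-1} \; .
\end{equation}
We bound its wealth directly, without checking
Definition~\ref{definition:potential}.

\begin{theorem}[Wealth of the KT Bettor]
\label{theorem:wealth}
Let $\delta \ge 0$, $T \ge 1$, and let $g_1, \dots, g_T \in \Hs$ have norm at
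most $1$. Then \eqref{equation:kt} satisfies
\[
\Wealth_T
\ge \frac{\epsilon}{2} \sqrt{\frac{1+\delta}{T+\delta}} \,
\exp\big(\Phi(T+\delta, \norm{S_T})\big)
\ge \frac{\epsilon}{2} \sqrt{\frac{1+\delta}{T+\delta}} \,
\exp\left(\frac{\norm{S_T}^2}{2(T+\delta)}\right) \; .
\]
\end{theorem}

The proof, in Appendix~\ref{section:proof-wealth}, compares each round with the
integral in Lemma~\ref{lemma:path} by Jensen's inequality. The factor $1/2$ in
the first bound cannot be raised, since equality holds for $\delta = 0$, $T=1$
and $\norm{g_1} = 1$. The two corollaries below are proved in
Appendix~\ref{section:proof-corollaries}.

\subsection{OLO in Hilbert Space}

Algorithm 1 of \cite{OP16} is \eqref{equation:kt} with $\delta = 0$.

\begin{corollary}[Regret of KT in Hilbert Spaces]
\label{corollary:olo}
For rewards with $\norm{g_t} \le 1$, the algorithm \eqref{equation:kt} with
$\delta = 0$ satisfies
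\[
\forall T \ge 1 \quad \forall u \in \Hs \qquad
\Regret_T(u) \le
\norm{u} \sqrt{T \ln\left(1 + \tfrac{4 T^2 \norm{u}^2}{\epsilon^2}\right)}
+ \epsilon \left(1 - \tfrac{1}{2\sqrt{T}}\right) \; .
\]
\end{corollary}

This implies \cite[Corollary 5]{OP16}, which has $24$ in place of $4$ and
$e\sqrt{\pi T}$ in place of $2\sqrt{T}$. At $T=0$ the regret is zero and
neither formula is defined.

\subsection{Learning with Expert Advice}

Algorithm 2 of \cite{OP16} is the reduction of Section~\ref{section:lea}
applied to the scalar KT bettor, shifted by half of the horizon.

\begin{corollary}[Regret of Shifted KT for Experts]
\label{corollary:lea}
Let $T \ge 0$, and let $A$ be \eqref{equation:kt} with $\Hs = \R$,
$\epsilon = 1$ and $\delta = T/2$. For rewards in $[0,1]^N$, the algorithm
\eqref{equation:lea}--\eqref{equation:feedback} satisfies
\[
\forall u \in \Delta_N \qquad \qquad
\Regret_T(u) \le \sqrt{3T \left(\ln(2\sqrt{3}) + \KL{u}{\pi}\right)} \; .
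\]
\end{corollary}

This implies \cite[Corollary 6]{OP16}, which has $3$ in place of
$\ln(2\sqrt{3}) < 1.25$.

\section{Discussion of the Results}
\label{section:discussion}

The proof of Theorem~\ref{theorem:wealth} accounts for each factor of the
bound. The exponential is earned in continuous time, the square root is lost by
betting at discrete times, and the $1/2$ pays for the first round, in which
nothing is staked. The inner product structure enters only through the
expansion of $\norm{S_{t-1} + g_t}^2$. The gamma function potential gives the
exact wealth on $\pm 1$ outcomes. We do not rederive it, because the explicit
regret bounds do not need that precision.

Theorem~\ref{theorem:wealth} has close antecedents, and what we offer as new is
its proof. For $\pm 1$ outcomes and $\delta = 0$, its first inequality is the
classical redundancy bound of \citet{WST95}, proved there for integer counts.
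That the KT estimator pays nothing for learning directions was shown for
density matrices by \citet{KKW11}, and for Hilbert spaces in \cite{OP16}.
Continuous time has been used in parameter-free learning by \citet{CLO22} and
\citet{ZCP22}, who derive new algorithms from differential equations. Here it
appears only in the analysis.

\appendix

\section{Proof of Theorem~\ref{theorem:olo}}
\label{section:proof-olo}

\begin{proof}
The function $q \mapsto F_t(\sqrt{q})$ is continuous and increasing on
$[0,a_t^2)$. It is convex by (d), since its second derivative at $q = x^2$,
$x > 0$, equals $(x F_t''(x) - F_t'(x))/(4x^3)$.

Fix $t \ge 1$, and let $r = \norm{S_{t-1}} \le t-1$ and
$c = \langle g_t, v_t \rangle \in [-1,1]$. Then
\[
\norm{S_t}^2 \le r^2 + 2cr + 1
= \tfrac{1+c}{2} (r+1)^2 + \tfrac{1-c}{2} (r-1)^2 \; .
\]
Apply the increasing convex function above, recall that $F_t$ is even, and use
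(c) with $g = \pm 1$:
\[
F_t(\norm{S_t})
\le \tfrac{1+c}{2} F_t(r+1) + \tfrac{1-c}{2} F_t(r-1)
\le (1 + c \beta_t(r)) F_{t-1}(r) \; .
\]
Round $t$ multiplies the wealth by the same positive factor $1 + c\beta_t(r)$.
So (a) and induction give $\Wealth_T \ge F_T(\norm{S_T})$. Now
\eqref{equation:regret} and the definition of $F_T^*$ give the theorem.
\end{proof}

\section{Proof of Theorem~\ref{theorem:lea}}
\label{section:proof-lea}

The next lemma is the change of measure argument of \cite{OP16}, stated for an
arbitrary wealth guarantee.

\begin{lemma}
\label{lemma:lea}
Let $f:[-T,T] \to \R$ be convex, and suppose that $A$ guarantees
$\Wealth_T \ge e^{f(S_T)}$ on all outcomes in $[-1,1]$. Then, for the algorithm
\eqref{equation:lea}--\eqref{equation:feedback} and any $u \in \Delta_N$, there
is $x \in [-T,T]$ with $\Regret_T(u) \le x$ and $f(x) \le \KL{u}{\pi}$.
\end{lemma}
\begin{proof}
Let $W_i > 0$ be the final wealth of copy $i$, let
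$G_i = \sum_t \widetilde g_{t,i}$, and take $x = \sum_i u_i G_i$. Since
$\widetilde g_{t,i} \ge \rho_{t,i}$, we have $x \ge \Regret_T(u)$. In both cases
of \eqref{equation:feedback},
$w_{t,i} \widetilde g_{t,i} \le [w_{t,i}]_+ \rho_{t,i}$, so
\[
\sum_i \pi_i w_{t,i} \widetilde g_{t,i} \le Z_t \sum_i p_{t,i} \rho_{t,i} = 0 \; .
\]
Summing over $t$ gives $\sum_i \pi_i W_i \le 1$. By Jensen's inequality for $f$
and then for $\ln$, with sums over the support of $u$,
\[
f(x) - \KL{u}{\pi}
\le \sum_i u_i \ln \frac{\pi_i W_i}{u_i}
\le \ln \sum_i \pi_i W_i \le 0 \; . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:lea}]
Round $t$ multiplies the wealth of $A$ by $1 + g_t \beta_t(S_{t-1}) > 0$, so
(a), (c) and induction give $\Wealth_T \ge F_T(S_T)$. Lemma~\ref{lemma:lea} with
$f = f_T$ provides $x \ge \Regret_T(u)$ with
$f_T(|x|) = f_T(x) \le \KL{u}{\pi}$. By (b), $f_T$ is an increasing bijection
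from $[0,a_T)$ onto $[f_T(0),\infty)$, so $|x| \le f_T^{-1}(\KL{u}{\pi})$.
\end{proof}

\section{Proof of Theorem~\ref{theorem:wealth}}
\label{section:proof-wealth}

\begin{proof}
The second inequality follows from \eqref{equation:phi}. For the first, since
$w_1 = 0$,
\[
\Wealth_T = \epsilon \prod_{t=2}^T
\left(1 + \frac{\langle g_t, S_{t-1} \rangle}{t+\delta}\right) \; .
\]
For fixed rewards, both sides of the claim are continuous in $\delta \ge 0$, so
we may assume $\delta > 0$.

Fix $t \ge 2$ and let $n = t + \delta$. For $s \in [n-1,n]$, let
$r(s) = \norm{S_{t-1} + (s-n+1) g_t}$. By the triangle inequality, $r$ is
$1$-Lipschitz and $r(s) \le s - \delta$. Thus $s + r r' \ge \delta > 0$ almost
everywhere, and
\[
\int_{n-1}^n (s + r r') \, ds
= n - \frac12 + \frac{\norm{S_t}^2 - \norm{S_{t-1}}^2}{2}
\le n + \langle g_t, S_{t-1} \rangle \; .
\]
Therefore
\begin{align*}
\ln\big(n + \langle g_t, S_{t-1} \rangle\big)
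&\ge \int_{n-1}^n \ln s \, ds + \int_{n-1}^n \ln\left(1 + \frac{r r'}{s}\right) ds \\
&\ge \frac{\ln(n-1) + \ln n}{2} + \Phi(n, \norm{S_t}) - \Phi(n-1, \norm{S_{t-1}}) \; .
\end{align*}
The first line is Jensen's inequality. The second uses that $\ln$ lies above
its chord, and Lemma~\ref{lemma:path}. Subtract $\ln n$ and sum over
$t = 2, \dots, T$. The right-hand side telescopes:
\[
\ln \frac{\Wealth_T}{\epsilon}
\ge \frac12 \ln \frac{1+\delta}{T+\delta}
+ \Phi(T+\delta, \norm{S_T}) - \Phi(1+\delta, \norm{g_1}) \; .
\]
Finally, $\Phi(1+\delta, \norm{g_1}) \le \ln 2$ by \eqref{equation:phi}.
\end{proof}

\section{Proofs of Corollaries~\ref{corollary:olo} and~\ref{corollary:lea}}
\label{section:proof-corollaries}

\begin{proof}[Proof of Corollary~\ref{corollary:olo}]
Let $b = \epsilon/(2\sqrt{T})$. By \eqref{equation:regret} and
Theorem~\ref{theorem:wealth},
\[
\Regret_T(u) \le \epsilon + \max_{x \in \R} \left( \norm{u} x - b e^{x^2/(2T)} \right)
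\le \epsilon - b + \norm{u} x_* \; ,
\]
where the maximizer $x_* \ge 0$ solves $\norm{u} = (b x_*/T) \, e^{x_*^2/(2T)}$.
Squaring this equation and setting $z = x_*^2/T$ gives
\[
\frac{4T^2 \norm{u}^2}{\epsilon^2} = z e^z \ge e^z - 1 \; .
\]
Hence $x_*^2 \le T \ln(1 + 4T^2 \norm{u}^2/\epsilon^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:lea}]
The case $T = 0$ is trivial. For $T \ge 1$ and $\delta = T/2$ we have
$2(T+\delta) = 3T$ and $(1+\delta)/(T+\delta) \ge 1/3$. By
Theorem~\ref{theorem:wealth}, Lemma~\ref{lemma:lea} applies with
$f(x) = x^2/(3T) - \ln(2\sqrt{3})$. It provides $x \ge \Regret_T(u)$ with
$x^2 \le 3T (\ln(2\sqrt{3}) + \KL{u}{\pi})$.
\end{proof}

\end{document}
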